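\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,array,booktabs,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\cil}{\xrightarrow{\mathcal L}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\emph{#1.}\ }

\title[A short proof for switching jump diffusions]{A short proof of joint asymptotic normality for debiased estimators of regime-switching jump diffusions}
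\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Regime switching, infinite-variation jumps, truncated variation, subordination, high-frequency data.}
\subjclass[2020]{Primary 62M05; Secondary 62F12, 60G51.}

\begin{document}

\begin{abstract}
Cheng (2026) proved a joint central limit theorem for drift and debiased diffusion estimators of an ergodic regime-switching jump diffusion with jump activity $1<\beta<8/5$. We give a short, self-contained proof of that theorem and of its studentized form. The main difficulty is a second-order expansion of a truncated moment. For exactly stable jumps, subordination reduces it to Taylor's formula for a smooth function. One comparison of distribution functions then transfers the expansion to the actual jumps. The same comparison controls the signed tail mean and the mass near the cutoff. No change of measure, Fourier inversion or heat-kernel estimate is needed, and the hypotheses are slightly weaker than the original ones.
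\end{abstract}

\maketitle

\section{Introduction}

In a switching jump diffusion, a finite Markov chain selects the drift, the volatility and the jump law that act at each instant. Background on switching models can be found in \citet{YZ}. \citet{Cheng} showed how to estimate the drift and the volatility when the jumps have infinite variation and unknown law. This paper gives a simpler proof of that result.

The model is
\begin{equation}\label{eq:model}
dX_t=b(X_t,Z_t,\alpha)\,dt+a_{Z_t}(\gamma)\,dW_t+\sum_{i=1}^m\one_{\{Z_{t-}=i\}}\,dL^i_t ,
\end{equation}
where $X_0$ and the following processes are mutually independent:
\begin{itemize}
\item an irreducible continuous-time Markov chain $Z$ on $S=\{1,\dots,m\}$;
\item a standard Brownian motion $W$;
\item centered pure-jump L\'evy processes $L^1,\dots,L^m$ with unknown L\'evy measures $\nu_i(dz)=s_i(z)\,dz$.
\end{itemize}
The parameter $\theta=(\alpha,\gamma)$ ranges over $\Theta_\alpha\times\Theta_\gamma\subset\R^{p_\alpha}\times\R^{p_\gamma}$. Each factor is the closure of a bounded convex domain, and the true value $\theta^\star=(\alpha^\star,\gamma^\star)$ is an interior point. The data are the values of $(X,Z)$ at the times $t_j=jh_n$, $0\le j\le n$, with
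\[
h_n\to0,\qquad T_n:=nh_n\to\infty,\qquad nh_n^2\to0 .
\]
We assume throughout that the jumps are locally stable: for some $\beta\in(1,8/5)$ and $c_i,C>0$,
\begin{equation}\label{eq:spec}
\bigl|s_i(z)-c_i|z|^{-1-\beta}\bigr|\le C|z|^{-\beta},\qquad 0<|z|\le1,\quad i\in S .
\end{equation}

For such jumps, the truncated realized variance of \citet{Mancini} with cutoff $v$ has biases of orders $v^{2-\beta}$ and $h_nv^{-\beta}$. Expansions containing the first were obtained by \citet{FM} and \citet{FGH}. \citet{BFH} identified the second and removed both by iterating a correction of \citet{JT}. Their expansion rests on a change of measure, Fourier methods and small/large jump decompositions. It was adapted to spot volatility by \citet{BFZ}.

\citet{Cheng} applies this correction in each regime and combines it with a drift contrast that uses estimated tail means. Theorem~3.3 of that paper states that the two estimators are jointly asymptotically normal, at rates $\sqrt{T_n}$ and $\sqrt n$. Its proof is the only one we know. It imports the expansion of \citet{BFH} and adds a long supplement that extends the expansion and carries it through the drift. Table~\ref{tab:compare} compares the two arguments.

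\begin{table}[ht]
\centering\small
\caption{Tools used in the two proofs.}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.21\textwidth}>{\raggedright\arraybackslash}p{.42\textwidth}>{\raggedright\arraybackslash}p{.30\textwidth}@{}}
\toprule
Task & \citet{Cheng} & This paper\\
\midrule
Two bias terms & Expansion of \citet{BFH} & Subordination (Lemma~\ref{lem:stable})\\
Passage to $\nu_i$ & Change of measure, approximation of slopes, finite-activity replacement & Comparison (Lemma~\ref{lem:compare})\\
Signed tail mean & Cases of zero, one and several large jumps & Symmetry and Lemma~\ref{lem:compare}\\
Mass near the cutoff & Heat-kernel bounds of \citet{MPZ} and jump counts & Unimodality and Lemma~\ref{lem:compare}\\
Uniformity in $\theta$ & Sobolev embedding & Integration in $x$ (Lemma~\ref{lem:sums})\\
\bottomrule
\end{tabular}
\end{table}

Our method has three parts. Drop the index $n$, and let $Y^\circ$ be an increment over time $h$ of a Brownian motion plus an independent symmetric stable process. First, $Y^\circ/v$ is a centered normal variable with random variance $s+\tau_t$, where $s\asymp h/v^2$, $t=hv^{-\beta}$ and $\tau$ is a subordinator. Averaging over the normal variable turns the discontinuous truncation into a \emph{smooth} function of the variance. The two biases are then the terms $t$ and $st$ of a Taylor expansion. Second, the increment $Y$ with the true jumps satisfies
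\[
|\Pb(Y\le y)-\Pb(Y^\circ\le y)|\le Ch|y|^{1-\beta},\qquad 0<|y|\le1 .
\]
This one inequality transfers all that we need from $Y^\circ$ to $Y$. Third, the drift and every plug-in estimate move the increments by less than one deterministic amount. Distributional estimates are therefore needed only for i.i.d.\ L\'evy increments, and never for the transition law of $X$.

The individual tools are known, and our contribution is their use in this problem. Subordination goes back to Bochner; see \citet[Chapter~6]{Sato}, and \citet{CKSV} for the sum of a Brownian motion and a stable process. Generator expansions for smooth test functions are used by \citet{FH}, \citet{Mies} and \citet{MP}. Treating the jumps as stable up to a less active perturbation follows \citet{AJ}. Coupling through the common part of two L\'evy measures is the thinning coupling of \citet{GKM}, and \citet{Cheng} splits off the symmetric part of $\nu_i$ in a similar way. Gaussian smoothing is used to compare L\'evy marginals by \citet{MR}. The estimators, the limiting martingales and the elementary inequality \eqref{eq:perturb} come from \citet{Cheng}. Subordination requires the symmetric leading term in \eqref{eq:spec}, which is part of Cheng's model. We do not treat the asymmetric case that \citet{BFH} also cover.

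Our main result, Theorem~\ref{thm:main}, contains Cheng's theorem in full. We also reprove the accompanying tail-mean limit and studentization. Sections~\ref{sec:setup} and~\ref{sec:results} state the hypotheses, the estimators and the results, which are proved in Section~\ref{sec:proofs}. Appendix~\ref{sec:appendix} proves all auxiliary statements. The two central ones are Lemmas~\ref{lem:stable} and~\ref{lem:compare}.

\section{Notation and assumptions}\label{sec:setup}

\subsection{Notation}
All probabilities refer to the true model. We omit the index $n$ from $h_n$, $T_n$, the cutoff $u_n$ and the estimators, and we take $n$ large. The symbol $\lesssim$ hides a constant independent of $n$ and $j$. We write $\Delta_jX=X_{t_j}-X_{t_{j-1}}$, likewise for other processes, and $Z_j=Z_{t_j}$. Sums over $j$ run from $1$ to $n$.

For a function $f$ on $\R\times S$, put $f_{j-1}=f(X_{t_{j-1}},Z_{j-1})$. In particular, $b_{j-1}(\alpha)=b(X_{t_{j-1}},Z_{j-1},\alpha)$. The indicator of $\R\times\{i\}$ is $\one_i$. We regard $a(\gamma)$ as the function $(x,i)\mapsto a_i(\gamma)$, and abbreviate $a=a(\gamma^\star)$, $a_i=a_i(\gamma^\star)$ and $\dot b=\partial_\alpha b(\cdot,\cdot,\alpha^\star)$. Any quantity $C(1+|X_{t_{j-1}}|^C)$ is denoted by $R_{j-1}$. Finally,
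\[
m_i^\star:=\lim_{\epsilon\downarrow0}\int_{|z|>\epsilon}z\,\nu_i(dz),\qquad \sigma_i^2:=\int z^2\,\nu_i(dz).
\]
Both are finite by \eqref{eq:spec} and Assumption~\ref{ass:levy}.

\subsection{Assumptions}

\begin{ass}[Coefficients]\label{ass:smooth}
The function $b$ is continuous. It is Lipschitz and of linear growth in $x$, uniformly in $(i,\alpha)$. It is $C^2$ in $x$ and $C^3$ in $\alpha$, and $|\partial_\alpha^k\partial_x^lb|\le C(1+|x|^C)$ for $k\le3$ and $l\le2$. Each $a_i(\cdot)$ is $C^3$ with bounded derivatives and has a positive lower bound.
\end{ass}

The noise in \eqref{eq:model} does not depend on $X$, so the equation has a unique pathwise solution, and $(X,Z)$ is a Markov process. Let $P_t$ be its semigroup.

\begin{ass}[Large jumps]\label{ass:levy}
$\int_{|z|>1}|z|^q\,\nu_i(dz)<\infty$ for all $q>0$ and $i\in S$.
\end{ass}

\begin{ass}[Sampling and cutoff]\label{ass:rate}
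The cutoff is $u=c_{\rm IV}h^\omega$, with $c_{\rm IV}>0$ and
\[
\max\Bigl\{\frac1{4-\beta},\frac2{4+\beta}\Bigr\}<\omega<\frac12 .
\]
Moreover $\sqrt n\,\varrho\to0$, where $\varrho:=h^2u^{-2-\beta}+hu^{2-2\beta}+u^{3-\beta}$.
\end{ass}

\begin{ass}[Ergodicity]\label{ass:erg}
All moments of $X_0$ are finite. There is a probability measure $\mu$ on $\R\times S$ with the following property. For each $q>0$ there are $C_q,\varkappa_q>0$ such that, with $w_q(x,i):=1+|x|^q$,
\[
|P_tf-\mu(f)|\le C_qe^{-\varkappa_qt}w_q\qquad\text{for all $t\ge0$ and all measurable $f$ with $|f|\le w_q$.}
\]
\end{ass}

By irreducibility, $\pi_i:=\mu(\one_i)>0$. Put $\varphi_i:=\partial_\gamma\log a_i^2(\gamma^\star)$ and
\[
I_\alpha:=\mu(\dot b\,\dot b^\top/a^2),\qquad
I_\gamma:=\frac12\sum_i\pi_i\varphi_i\varphi_i^\top,\qquad
J_i:=\mu(\one_i\dot b/a^2),\qquad
\Sigma_\kappa:=\diag(\sigma_i^2/\pi_i:i\in S).
\]

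\begin{ass}[Identifiability and information]\label{ass:id}
The parameter $\theta$ is determined by the $\mu$-equivalence class of $b(\cdot,\cdot,\alpha)$ and the numbers $a_i^2(\gamma)$, $i\in S$. Both $I_\alpha$ and $I_\gamma$ are positive definite.
\end{ass}

With $J=(J_1,\dots,J_m)$, the limiting covariance is
\begin{equation}\label{eq:V}
V:=\diag\bigl(I_\alpha^{-1}(I_\alpha+J\Sigma_\kappa J^\top)I_\alpha^{-1},\ I_\gamma^{-1}\bigr).
\end{equation}

\begin{rem}[Comparison of hypotheses]\label{rem:hyp}
The hypotheses of \citet{Cheng} imply ours. They differ in three places.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There $s_i(z)=c_iq_i(z)|z|^{-1-\beta}$, where $q_i(z)=1+\ell_i^\pm z+O(|z|^{\beta+\rho_q})$ for $0<\pm z\le1$ and $\rho_q>0$. This gives $|q_i(z)-1|\le C|z|$, which is \eqref{eq:spec}.
\item There $\omega<4/(8+\beta)$, which is less than $1/2$.
\item There $\sqrt n\rho_n\to0$, where $\rho_n=h^2u^{-2-\beta}+h^{1/2}u^{1-\beta/2}+hu^{2-2\beta}+u^{(10-3\beta)/4}+h$. Since $3-\beta>(10-3\beta)/4$, we have $\varrho\le\rho_n$.
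\end{enumerate}
For example, when $\beta=5/4$ the condition on $\rho_n$ allows at best $T=o(h^{-23/77})$. With $\omega=2/5$, Assumption~\ref{ass:rate} allows $T=o(h^{-2/5})$.
\end{rem}

\section{Estimation and main results}\label{sec:results}

All estimators in this section are those of \citet{Cheng}.

\subsection{Exposures and tail means}
Let $I_j:=\one_{\{|\Delta_jX|\le u\}}$ and $A_{i,j}:=\one_{\{Z_{j-1}=Z_j=i\}}$. Define
\[
T_i:=h\sum_jA_{i,j},\qquad \widehat\pi_i:=\frac{T_i}T,\qquad
\widehat\kappa_i:=\frac1{T_i}\sum_jA_{i,j}(1-I_j)\Delta_jX .
\]
Ratios with denominator $T_i=0$ are set to zero.

\subsection{Corrected variances and the two contrasts}
For $v>0$, let $H_v(y):=y\one_{\{|y|\le v\}}$ and
\[
\widehat C_i(v):=\frac1{T_i}\sum_jA_{i,j}H_v(\Delta_jX+h\widehat\kappa_i)^2 .
\]
For $\zeta>1$, the correction operator is
\begin{equation}\label{eq:D}
(\mathcal D_\zeta F)(v):=F(v)-\frac{\{F(\zeta v)-F(v)\}^2}{F(\zeta^2v)-2F(\zeta v)+F(v)}\,
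\one_{\{|F(\zeta^2v)-2F(\zeta v)+F(v)|\ge h\}} .
\end{equation}
Fix $\zeta_1,\zeta_2>1$ and put $\widehat a_i^{\,2}:=(\mathcal D_{\zeta_2}\mathcal D_{\zeta_1}\widehat C_i)(u)$. This uses only the cutoffs in
\[
\mathcal V:=\{\zeta_1^k\zeta_2^lu:\ k,l\in\{0,1,2\}\}.
\]
The contrasts are
\begin{align*}
\mathbb H_\gamma(\gamma)&:=-\frac12\sum_i\widehat\pi_i\Bigl\{\log a_i^2(\gamma)+\frac{\widehat a_i^{\,2}}{a_i^2(\gamma)}\Bigr\},\\
\mathbb H_\alpha(\alpha,\gamma)&:=-\frac12\sum_jI_j\frac{[\Delta_jX-h\{b_{j-1}(\alpha)-\widehat\kappa_{Z_{j-1}}\}]^2}{h\,a^2_{Z_{j-1}}(\gamma)} .
\end{align*}
Choose $\bar\gamma\in\argmax_{\Theta_\gamma}\mathbb H_\gamma$, then $\bar\alpha\in\argmax_{\Theta_\alpha}\mathbb H_\alpha(\cdot,\bar\gamma)$, and set $\bar\theta=(\bar\alpha,\bar\gamma)$.

\subsection{Limit theorems}
Let $D_n:=\diag(\sqrt T\,\mathrm{Id}_{p_\alpha},\sqrt n\,\mathrm{Id}_{p_\gamma})$.

\begin{prop}[Tail means]\label{prop:tail}
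Under \eqref{eq:spec} and Assumptions~\ref{ass:smooth}--\ref{ass:erg},
\[
\widehat\kappa\cip m^\star,\qquad \sqrt T(\widehat\kappa-m^\star)\cil N(0,\Sigma_\kappa).
\]
\end{prop}

\begin{thm}[Joint asymptotic normality]\label{thm:main}
Under \eqref{eq:spec} and Assumptions~\ref{ass:smooth}--\ref{ass:id},
\[
\bar\theta\cip\theta^\star,\qquad D_n(\bar\theta-\theta^\star)\cil N(0,V).
\]
\end{thm}

\subsection{Studentization}
Let $\mu_n(f):=n^{-1}\sum_jI_jf_{j-1}$. Define $\widehat I_\alpha$, $\widehat I_\gamma$ and $\widehat J$ by replacing $\mu$, $\pi_i$ and $\theta^\star$ with $\mu_n$, $\mu_n(\one_i)$ and $\bar\theta$ in $I_\alpha$, $I_\gamma$ and $J$. Put
\[
\widehat Y_{i,j}:=\Delta_jX-h\{b(X_{t_{j-1}},i,\bar\alpha)-\widehat\kappa_i\},\qquad
\widehat\sigma_i^2:=\frac1{T_i}\sum_jA_{i,j}\widehat Y_{i,j}^2\one_{\{|\widehat Y_{i,j}|>u\}},
\]
and $\widehat\Sigma_\kappa:=\diag(\widehat\sigma_i^2/\widehat\pi_i:i\in S)$. Substitution in \eqref{eq:V} defines $\widehat V$. If an inverse does not exist, let $\widehat V$ be a fixed positive definite matrix.

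\begin{cor}[Feasible limit]\label{cor:stud}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\max_i|\widehat\sigma_i^2-\sigma_i^2|\cip0,\qquad \widehat V\cip V,\qquad
\widehat V^{-1/2}D_n(\bar\theta-\theta^\star)\cil N(0,\mathrm{Id}).
\]
\end{cor}

By Remark~\ref{rem:hyp}, these statements contain Proposition~3.2, Theorem~3.3 and Corollary~3.4 of \citet{Cheng}.

\section{Proofs}\label{sec:proofs}

We use a shift size $r$ and an error size $\varepsilon$:
\[
r:=hu^{1-\beta},\qquad \varepsilon:=\varrho+u^{2-\beta/2}T^{-1/2}.
\]
The ratios $h/u^2$, $r/u$ and $h/r$ are constant multiples of positive powers of $h$. The other rate relations that we need are
\begin{gather}
h\le r^2/h\le\varrho,\qquad \sqrt h\le u\le u^{2-\beta},\qquad u^{2-\beta}+ru^{-\beta}\le\varrho/u=o(T^{-1/2}),\label{eq:rate1}\\
\varepsilon=o(n^{-1/2}),\qquad \varepsilon=o(hu^{-\beta}),\qquad hu^{-\beta}=o(u^{2-\beta}).\label{eq:rate2}
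\end{gather}
The inequalities are immediate. The limits follow from Assumption~\ref{ass:rate}, which implies $\omega>1/3$, and from the identities
\[
\frac{\sqrt T\varrho}u=\sqrt n\varrho\,\frac{\sqrt h}u,\qquad
\sqrt n\,\varepsilon=\sqrt n\varrho+\Bigl(\frac{u^{4-\beta}}h\Bigr)^{1/2},\qquad
\frac{\varepsilon}{hu^{-\beta}}=\frac h{u^2}+u^{2-\beta}+\frac{u^3}h+\frac{u^{2+\beta/2}}{h\sqrt T}.
\]

For a regime $i$, which we suppress in $B_j$, $Y_j$ and $\chi_j$, put
\[
B_j:=a_i\Delta_jW,\qquad Y_j:=B_j+\Delta_jL^i+hm_i^\star,\qquad \chi_j(v):=\one_{\{||Y_j|-v|\le r\}} .
\]
The pairs $(B_j,Y_j)$ are i.i.d., and $(B_j,Y_j)$ is independent of $X_{t_{j-1}}$. Let
\[
\eta_j:=\int_{t_{j-1}}^{t_j}\{b(X_s,Z_{j-1},\alpha^\star)-b_{j-1}(\alpha^\star)\}\,ds .
\]
Lemma~\ref{lem:step} shows that, with probability tending to one,
\begin{equation}\label{eq:step}
\Delta_jX=Y_j+h\{b_{j-1}(\alpha^\star)-m_i^\star\}+\eta_j\qquad\text{for all $i,j$ with $A_{i,j}=1$},
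\end{equation}
and that
\begin{equation}\label{eq:shift}
\E\eta_j^2\lesssim h^3,\qquad \max_j\Bigl\{h+|\eta_j|+h\sup_\alpha|b_{j-1}(\alpha)|\Bigr\}=o_p(r).
\end{equation}
Pathwise relations below are understood on events whose probability tends to one.

For $K\ge1$, let $\mathcal C_K$ be the class of functions $f$ on $\R\times S$ that are locally absolutely continuous in $x$ and satisfy $|f|+|\partial_xf|\le Kw_K$ almost everywhere. A bound holds \emph{uniformly in $f$} if, for each $K$, one random variable of the stated order dominates the quantity for all $f\in\mathcal C_K$. Vector functions are treated coordinatewise. Finally, define
\[
M_i^W:=\frac1{\sqrt T}\sum_jA_{i,j}\frac{\dot b_{j-1}}{a_i}\Delta_jW,\quad
M_i^L:=\frac1{\sqrt T}\sum_jA_{i,j}\Delta_jL^i,\quad
M_i^Q:=\frac1{\sqrt n}\sum_jA_{i,j}\Bigl\{\frac{(\Delta_jW)^2}h-1\Bigr\}.
\]
Their joint limit is given in Lemma~\ref{lem:clt}. Lemma~\ref{lem:sums}(i) gives $\widehat\pi_i\cip\pi_i$.

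\subsection{Proof of Proposition~\ref{prop:tail}}

\begin{proof}
We show that the retained increments may be replaced by Brownian increments. The detected increments are then obtained by subtraction.

\proofstep{Step 1: retained increments}
We claim that, uniformly in $f$,
\begin{equation}\label{eq:retained}
\sum_jA_{i,j}f_{j-1}(I_jY_j-B_j)=o_p(\sqrt T).
\end{equation}
If $A_{i,j}=1$, then $|\Delta_jX-Y_j|\le r$ by \eqref{eq:step} and \eqref{eq:shift}. Hence $|I_jY_j-H_u(Y_j)|\le2u\chi_j(u)$. By Proposition~\ref{prop:levy}(c), replacing $I_jY_j$ with $H_u(Y_j)$ therefore costs at most
\[
2u\sum_jR_{j-1}\chi_j(u)=O_p(T\varrho/u).
\]
Apply Lemma~\ref{lem:sums}(ii) to $\xi_j=H_u(Y_j)-B_j$. By Proposition~\ref{prop:levy}(a),(b), the remaining sum is $O_p\{Tu^{2-\beta}+(Tu^{2-\beta})^{1/2}\}$. All these terms are $o_p(\sqrt T)$ by \eqref{eq:rate1}.

\proofstep{Step 2: detected increments}
The definition of $Y_j$ gives the identity
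\[
(1-I_j)\Delta_jX=hm_i^\star+\Delta_jL^i-(I_jY_j-B_j)+(1-I_j)(\Delta_jX-Y_j).
\]
If $A_{i,j}=1$, the last term is at most $r\one_{\{|Y_j|>u/2\}}$ in absolute value. By Proposition~\ref{prop:levy}(c), these bounds sum to $O_p(Tru^{-\beta})=o_p(\sqrt T)$. Multiply the identity by $A_{i,j}$, sum over $j$, and use \eqref{eq:retained} with $f=1$. This yields
\begin{equation}\label{eq:kappa}
\sqrt T(\widehat\kappa_i-m_i^\star)=M_i^L/\pi_i+o_p(1).
\end{equation}
Lemma~\ref{lem:clt} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Steps 1 and 2 reduce $\widehat a_i^{\,2}$ to the Brownian realized variance $C_i^0:=T_i^{-1}\sum_jA_{i,j}B_j^2$. Step 3 linearizes the drift score. Step 4 passes to the maximizers.

\proofstep{Step 1: truncated variation}
Let $v\in\mathcal V$. If $A_{i,j}=1$, then $\Delta_jX+h\widehat\kappa_i=Y_j+e_j$, where
\[
e_j:=hb_{j-1}(\alpha^\star)+h(\widehat\kappa_i-m_i^\star)+\eta_j .
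\]
By \eqref{eq:shift} and Proposition~\ref{prop:tail}, $\max_j|e_j|\le r\le v$. Consequently
\begin{equation}\label{eq:perturb}
|H_v(Y_j+e_j)^2-H_v(Y_j)^2-2e_jH_v(Y_j)|\le r^2+3v^2\chi_j(v).
\end{equation}
Indeed, the left side never exceeds $3v^2$, and it equals $e_j^2$ or $0$ when $\chi_j(v)=0$. The right side has mean $O(h\varrho)$ by \eqref{eq:rate1} and Proposition~\ref{prop:levy}(c).

For the linear term, Proposition~\ref{prop:levy}(a) shows that $H_v(Y_j)$ has first and second moments $O(h)$. Thus $\E|\eta_jH_v(Y_j)|\lesssim h^2$ by Cauchy--Schwarz. Also $\sum_jA_{i,j}f_{j-1}H_v(Y_j)=O_p(T)$ for $f=b(\cdot,\cdot,\alpha^\star)$ and for $f=1$, by Lemma~\ref{lem:sums}(ii). Therefore $\sum_jA_{i,j}e_jH_v(Y_j)=O_p(Th)$, and
\[
\widehat C_i(v)=C_i^0+\frac1{T_i}\sum_jA_{i,j}\{H_v(Y_j)^2-B_j^2\}+O_p(\varrho).
\]
The mean of the term in braces is given by Proposition~\ref{prop:levy}(a). After centering, the sum is $O_p\{(Tu^{4-\beta})^{1/2}\}$ by Proposition~\ref{prop:levy}(b) and Lemma~\ref{lem:sums}(ii). Since $\sum_jA_{i,j}=T_i/h$, we obtain
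\begin{equation}\label{eq:curve}
\widehat C_i(v)=C_i^0+d_1v^{2-\beta}+d_2hv^{-\beta}+O_p(\varepsilon),\qquad v\in\mathcal V,
\end{equation}
with nonzero constants $d_1,d_2$ that depend on $i$.

\proofstep{Step 2: the two corrections}
We apply Lemma~\ref{lem:aitken} twice. Its scale condition holds both times by \eqref{eq:rate2}. For $v\in\{u,\zeta_2u,\zeta_2^2u\}$, take
\[
x=d_1v^{2-\beta},\qquad y=d_2hv^{-\beta},\qquad \lambda=\zeta_1^{2-\beta},\qquad \lambda'=\zeta_1^{-\beta}.
\]
Here $\lambda\ne\lambda'$ and $y^2/|x|\lesssim h^2u^{-2-\beta}\le\varepsilon$. So \eqref{eq:curve} gives, for a constant $d_3\ne0$,
\[
(\mathcal D_{\zeta_1}\widehat C_i)(v)=C_i^0+d_3hv^{-\beta}+O_p(\varepsilon).
\]
Next take $v=u$, $x=d_3hu^{-\beta}$, $y=0$ and $\lambda=\zeta_2^{-\beta}$. We get $\widehat a_i^{\,2}=C_i^0+O_p(\varepsilon)=C_i^0+o_p(n^{-1/2})$. Hence
\begin{equation}\label{eq:var}
\sqrt n\,\widehat\pi_i(\widehat a_i^{\,2}/a_i^2-1)=M_i^Q+o_p(1).
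\end{equation}

\proofstep{Step 3: the drift score}
Put $U_j:=\Delta_jX-h\{b_{j-1}(\alpha^\star)-m^\star_{Z_{j-1}}\}$ and
\begin{align*}
\mathbb S_n(f)&:=\frac1{\sqrt T}\sum_jI_jf_{j-1}\bigl[\Delta_jX-h\{b_{j-1}(\alpha^\star)-\widehat\kappa_{Z_{j-1}}\}\bigr]\\
&\phantom{:}=\frac1{\sqrt T}\sum_jI_jf_{j-1}U_j+\sum_i\mu_n(\one_if)\sqrt T(\widehat\kappa_i-m_i^\star).
\end{align*}
We always have $I_j|f_{j-1}U_j|\le uR_{j-1}$. By Lemma~\ref{lem:step}(ii), the steps with $Z_j\ne Z_{j-1}$ thus contribute $O_p(Tu)$ to the sum over $j$. On the other steps $U_j=Y_j+\eta_j$, and $\sum_jR_{j-1}|\eta_j|=O_p(T\sqrt h)$ by \eqref{eq:shift}. Both errors are $o_p(\sqrt T)$ by \eqref{eq:rate1}. Now \eqref{eq:retained}, \eqref{eq:kappa} and Lemma~\ref{lem:sums} give, uniformly in $f$,
\begin{equation}\label{eq:score}
\mathbb S_n(f)=\sum_i\Bigl\{\frac{a_i}{\sqrt T}\sum_jA_{i,j}f_{j-1}\Delta_jW+\frac{\mu(\one_if)}{\pi_i}M_i^L\Bigr\}+o_p(1)=O_p(1).
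\end{equation}

\proofstep{Step 4: the maximizers}
Suppose that random functions $\mathbb K_n$ on a compact convex set converge in probability, uniformly with two derivatives, to a deterministic $C^2$ function $\mathbb K$. Suppose also that $\mathbb K$ has a unique maximizer $\vartheta^\star$, that this point is interior, and that $I:=-\partial^2\mathbb K(\vartheta^\star)$ is invertible. Then any maximizer $\bar\vartheta$ of $\mathbb K_n$ is consistent. With probability tending to one it is a critical point, and Taylor's formula gives
\begin{equation}\label{eq:argmax}
\bar\vartheta-\vartheta^\star=\{I^{-1}+o_p(1)\}\,\partial\mathbb K_n(\vartheta^\star).
\end{equation}

First take $\mathbb K_n=\mathbb H_\gamma$. By \eqref{eq:var}, its limit is $-\frac12\sum_i\pi_i\{\log a_i^2(\gamma)+a_i^2/a_i^2(\gamma)\}$. By Assumption~\ref{ass:id}, the only maximizer of the limit is $\gamma^\star$, and the Hessian there is $-I_\gamma$. Since $\partial\mathbb H_\gamma(\gamma^\star)=\frac12\sum_i\widehat\pi_i(\widehat a_i^{\,2}/a_i^2-1)\varphi_i$, equations \eqref{eq:var} and \eqref{eq:argmax} give
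\begin{equation}\label{eq:gamma}
\sqrt n(\bar\gamma-\gamma^\star)=I_\gamma^{-1}\sum_i\tfrac12\varphi_iM_i^Q+o_p(1).
\end{equation}

Next let $\delta_\alpha:=b(\cdot,\cdot,\alpha)-b(\cdot,\cdot,\alpha^\star)$. Expanding the square gives
\[
\mathbb K_n(\alpha):=\frac{\mathbb H_\alpha(\alpha,\bar\gamma)-\mathbb H_\alpha(\alpha^\star,\bar\gamma)}T
=\frac1{\sqrt T}\,\mathbb S_n\Bigl(\frac{\delta_\alpha}{a^2(\bar\gamma)}\Bigr)-\frac12\,\mu_n\Bigl(\frac{\delta_\alpha^2}{a^2(\bar\gamma)}\Bigr).
\]
By Assumption~\ref{ass:smooth}, one class $\mathcal C_K$ contains $\delta_\alpha/a^2(\gamma)$, $\delta_\alpha^2/a^2(\gamma)$ and their first two $\alpha$-derivatives, for all $(\alpha,\gamma)$. So \eqref{eq:score}, Lemma~\ref{lem:sums}(i) and $\bar\gamma\cip\gamma^\star$ show that $\mathbb K_n$ converges, uniformly with two derivatives, to $-\frac12\mu(\delta_\alpha^2/a^2)$. By Assumption~\ref{ass:id}, the only maximizer of this limit is $\alpha^\star$, and the Hessian there is $-I_\alpha$. Moreover
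\[
\sqrt T\,\partial\mathbb K_n(\alpha^\star)=\sum_i\frac{\mathbb S_n(\one_i\dot b)}{a_i^2(\bar\gamma)}=\mathbb S_n(\dot b/a^2)+o_p(1).
\]
Equations \eqref{eq:score} and \eqref{eq:argmax} now give
\begin{equation}\label{eq:alpha}
\sqrt T(\bar\alpha-\alpha^\star)=I_\alpha^{-1}\sum_i\bigl(M_i^W+J_iM_i^L/\pi_i\bigr)+o_p(1).
\end{equation}
By Lemma~\ref{lem:clt}, the sums in \eqref{eq:alpha} and \eqref{eq:gamma} converge jointly to independent centered normal vectors. Their covariances are $I_\alpha+J\Sigma_\kappa J^\top$ and $I_\gamma$, which gives \eqref{eq:V}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stud}}

\begin{proof}
We compare the detected residuals with the increments of $L^i$ in mean square, and then apply the continuous mapping theorem.

Let $\psi(y):=y-H_u(y)$, so that $\widehat\sigma_i^2=T_i^{-1}\sum_jA_{i,j}\psi(\widehat Y_{i,j})^2$. If $A_{i,j}=1$, then $|\widehat Y_{i,j}-Y_j|\le r\le u/2$ by \eqref{eq:step}, \eqref{eq:shift} and Proposition~\ref{prop:tail}. Hence $|\psi(\widehat Y_{i,j})-\psi(Y_j)|\le3u\one_{\{|Y_j|>u/2\}}$, and
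\[
|\psi(\widehat Y_{i,j})-\Delta_jL^i|\le3u\one_{\{|Y_j|>u/2\}}+|H_u(Y_j)-B_j|+h|m_i^\star| .
\]
By Proposition~\ref{prop:levy}(b),(c), the right side has second moment $O(hu^{2-\beta})$. Therefore
\[
\frac1{T_i}\sum_jA_{i,j}\{\psi(\widehat Y_{i,j})-\Delta_jL^i\}^2\cip0 .
\]
Since $\E(\Delta_jL^i)^4\lesssim h$, Lemma~\ref{lem:sums}(ii) with $\xi_j=(\Delta_jL^i)^2-h\sigma_i^2$ gives $T_i^{-1}\sum_jA_{i,j}(\Delta_jL^i)^2\cip\sigma_i^2$. The triangle inequality in $\ell^2$ then gives $\widehat\sigma_i^2\cip\sigma_i^2$.

Lemma~\ref{lem:sums}(i) and the consistency of $\bar\theta$ show that $\widehat I_\alpha$, $\widehat I_\gamma$ and $\widehat J$ are consistent. Thus $\widehat V\cip V$. As $V$ is positive definite, the last assertion follows from Theorem~\ref{thm:main} and Slutsky's lemma.
\end{proof}

\appendix
\section{Auxiliary lemmas and their proofs}\label{sec:appendix}

Condition \eqref{eq:spec} and Assumptions~\ref{ass:smooth}--\ref{ass:erg} are in force. From Section~\ref{sec:proofs} we use only the notation and the deterministic rate relations.

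\subsection{Moments, ergodic sums, and martingales}

Let $\mathcal G_j$ be generated by $X_0$, the whole path of $Z$, and the paths of $W,L^1,\dots,L^m$ up to time $t_j$. Then $A_{i,j}$ and $X_{t_{j-1}}$ are $\mathcal G_{j-1}$-measurable, while $(\Delta_jW,\Delta_jL^1,\dots,\Delta_jL^m)$ is independent of $\mathcal G_{j-1}$.

\begin{lem}[One step]\label{lem:step}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $\sup_t\E|X_t|^q<\infty$ for every $q>0$, and $\E(X_t-X_s)^2\lesssim t-s$ for $0\le t-s\le1$.
\item $\E[R_{j-1}\one_{\{Z_j\ne Z_{j-1}\}}]\lesssim h$.
\item Relation \eqref{eq:step} holds with probability tending to one, and \eqref{eq:shift} holds.
\end{enumerate}
\end{lem}

\begin{proof}
Assumption~\ref{ass:erg} gives $\mu(w_q)<\infty$ and $P_tw_q\le\mu(w_q)+C_qw_q$. This proves the first part of (i). The second follows from the linear growth of $b$ and the It\^o isometry.

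Given the past at time $t_{j-1}$, the chain jumps at least $k$ times in the next step with probability $O(h^k)$. The case $k=1$ gives (ii). The case $k=2$ and $nh^2\to0$ show that, with probability tending to one, no step contains two switches. Then $A_{i,j}=1$ forces $Z\equiv i$ on $[t_{j-1},t_j]$, and integrating \eqref{eq:model} gives \eqref{eq:step}.

Since $b$ is Lipschitz, $\E\eta_j^2\lesssim h\int_{t_{j-1}}^{t_j}\E(X_s-X_{t_{j-1}})^2ds\lesssim h^3$. By (i) and linear growth, the expression in braces in \eqref{eq:shift} has $L^q$-norm $O(h)$ for every $q\ge1$. Its maximum over $j$, divided by $r$, therefore has $q$th moment $O\{n(h/r)^q\}$. This tends to zero for large $q$, because $n\le h^{-2}$ and $h/r=u^{\beta-1}$.
\end{proof}

\begin{lem}[Weighted sums]\label{lem:sums}
The following hold uniformly in $f$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $\mu_n(f)=\mu(f)+o_p(1)$ and $n^{-1}\sum_jA_{i,j}f_{j-1}=\mu(\one_if)+o_p(1)$.
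\item If $\xi_j=\Phi_n(\Delta_jW,\Delta_jL^i)$ is square integrable, with $\Phi_n$ deterministic, then
\[
\sum_jA_{i,j}f_{j-1}\xi_j=O_p\bigl\{n|\E\xi_1|+(n\E\xi_1^2)^{1/2}\bigr\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We treat one function first. Uniformity then comes from writing $f$ as a mixture of indicators, as in the proof of Koksma's inequality.

\proofstep{Step 1: one function}
For (i), let $\Lambda(f):=n^{-1}\sum_jf_{j-1}-\mu(f)$ and $\delta:=T^{-1/2}$. For (ii), let $\Lambda(f)$ be the sum and $\delta$ the stated order. In both cases, for each $q>0$,
\begin{equation}\label{eq:onef}
\E|\Lambda(f)|\le C_q'\,\delta\qquad\text{for all measurable $f$ with $|f|\le w_q$}.
\end{equation}
In case (i), the Markov property, Assumption~\ref{ass:erg} and Lemma~\ref{lem:step}(i) give
\[
\bigl|\E[\{f_j-\mu(f)\}\{f_{j+k}-\mu(f)\}]\bigr|\lesssim e^{-\varkappa_qkh}.
\]
Hence $\E\Lambda(f)^2\lesssim n^{-1}\sum_{k\ge0}e^{-\varkappa_qkh}\lesssim1/T$. In case (ii), the terms $A_{i,j}f_{j-1}(\xi_j-\E\xi_1)$ are $(\mathcal G_j)$-martingale differences with second moments $O(\E\xi_1^2)$. The remaining terms have $L^1$-norms $O(|\E\xi_1|)$.

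\proofstep{Step 2: uniformity}
For $y\in\R$ and $k\in S$, let $\iota_{y,k}(x,l):=\one_{\{l=k\}}(\one_{\{0<y<x\}}-\one_{\{x<y<0\}})$. Every $f\in\mathcal C_K$ satisfies
\[
f=\sum_k\Bigl\{f(0,k)\one_k+\int\partial_xf(y,k)\,\iota_{y,k}\,dy\Bigr\}.
\]
By Fubini's theorem,
\[
|\Lambda(f)|\le K\sum_k\Bigl\{|\Lambda(\one_k)|+\int(1+|y|^K)\,|\Lambda(\iota_{y,k})|\,dy\Bigr\}.
\]
The right side does not depend on $f$. Since $(1+|y|^q)|\iota_{y,k}|\le w_q$, estimate \eqref{eq:onef} with $q=K+2$ shows that its mean is $O(\delta)$. This proves (ii), and it proves (i) without the indicators.

\proofstep{Step 3: the indicators}
Lemma~\ref{lem:step}(i) and the inequalities of Cauchy--Schwarz and Chebyshev give $\E[R_{j-1}(1-I_j)]\lesssim\sqrt h/u\to0$. Also $0\le\one_{\{Z_{j-1}=i\}}-A_{i,j}\le\one_{\{Z_j\ne Z_{j-1}\}}$, to which Lemma~\ref{lem:step}(ii) applies. This completes (i).
\end{proof}

\begin{lem}[Joint martingale limit]\label{lem:clt}
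The variables $M_i^W$, $M_i^L$ and $M_i^Q$, $i\in S$, converge jointly in law to independent centered normal variables. Their covariances are $\mu(\one_i\dot b\,\dot b^\top/a^2)$, $\pi_i\sigma_i^2$ and $2\pi_i$, respectively.
\end{lem}

\begin{proof}
We use the martingale central limit theorem in Lyapunov form. Suppose that the conditional covariances of a martingale difference array have sums converging in probability to a constant matrix $\Sigma$, and that the sums of its fourth moments tend to zero. Then the row sums converge in law to $N(0,\Sigma)$. This follows from \citet[Corollary~3.1 and the remarks after it]{HH} and the Cram\'er--Wold device.

Our summands are $(\mathcal G_j)$-martingale differences. All conditional cross-covariances vanish, because $A_{i,j}A_{k,j}=0$ for $i\ne k$ and the variables $\Delta_jW$, $\Delta_jL^i$ and $(\Delta_jW)^2-h$ are uncorrelated. The other conditional covariances sum to
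\[
\frac1n\sum_jA_{i,j}\frac{\dot b_{j-1}\dot b_{j-1}^\top}{a_i^2},\qquad \widehat\pi_i\sigma_i^2,\qquad 2\widehat\pi_i .
\]
These converge by Lemma~\ref{lem:sums}(i). Finally, $\E(\Delta_jL^i)^4=h\int z^4\nu_i(dz)+3h^2\sigma_i^4\lesssim h$, so the fourth moments sum to $O(1/T)$.
\end{proof}

\subsection{Truncated moments of a L\'evy increment}

Fix a regime and omit its index, so that $a=a_i$ is now a number. Let $\lambda$ be a L\'evy measure for which $\int_{\epsilon<|z|\le1}z\,\lambda(dz)$ converges as $\epsilon\downarrow0$. Take a Poisson point process of intensity $h\lambda$ and add its points with $|z|>\epsilon$. Let $\mathcal J(\lambda)$ be the limit in probability of this sum. By superposition, $\mathcal J(\lambda+\lambda')$ has the law of an independent sum $\mathcal J(\lambda)+\mathcal J(\lambda')$.

Let $\nu^\circ(dz):=c|z|^{-1-\beta}dz$ on $\R\setminus\{0\}$. With $B\sim N(0,a^2h)$ independent of the jumps, put
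\[
Y:=B+\mathcal J(\nu),\qquad Y^\circ:=B+\mathcal J(\nu^\circ).
\]
Then $(B,Y)$ has the law of $(B_j,Y_j)$.

\begin{lem}[Stable jumps]\label{lem:stable}
The density of $Y^\circ$ is even and is nonincreasing on $[0,\infty)$. There are constants $d_1>0>d_2$ such that, for $v\in\mathcal V$,
\[
\E H_v(Y^\circ)^2=h\bigl\{a^2+d_1v^{2-\beta}+d_2hv^{-\beta}+O(h^2v^{-2-\beta}+hv^{2-2\beta})\bigr\}.
\]
\end{lem}

\begin{proof}
By scaling, $\mathcal J(\nu^\circ)$ has characteristic function $\exp(-c'h|\xi|^\beta)$ for some $c'>0$. Let $\tau$ be the driftless subordinator with L\'evy measure $\Pi(dy)=c''y^{-1-\beta/2}dy$ on $(0,\infty)$. Again by scaling, we can choose $c''$ so that $\E e^{-\xi^2\tau_t/2}=\exp(-c't|\xi|^\beta)$. Let $G$ be an independent standard normal variable. Comparing characteristic functions gives
\[
Y^\circ/v\overset d=\sqrt{s+\tau_t}\;G,\qquad s:=a^2h/v^2,\quad t:=hv^{-\beta}.
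\]
So $Y^\circ$ is a mixture of centered normal laws, which proves the first assertion. Moreover $\E H_v(Y^\circ)^2=v^2\,\E g(s+\tau_t)$, where
\[
g(x):=\E H_1(\sqrt x\,G)^2
=x-\frac{2x}{\sqrt{2\pi}}\int_{1/\sqrt x}^\infty y^2e^{-y^2/2}\,dy
=\frac1{\sqrt{2\pi x}}\int_{-1}^1y^2e^{-y^2/(2x)}\,dy .
\]
The term subtracted from $x$ has positive derivative on $(0,\infty)$, and all its derivatives vanish at $0$. Hence $g$ is smooth on $[0,\infty)$, $g(x)=x+O(x^k)$ at $0$ for every $k$, and $g'<1$ on $(0,\infty)$. The last formula shows that $g>0$ on $(0,\infty)$ and that all derivatives of $g$ are bounded on $[1,\infty)$. Thus $g\in C_b^\infty[0,\infty)$.

The generator of $\tau$ is $\mathcal Af(x)=\int\{f(x+y)-f(x)\}\,\Pi(dy)$. Since $\int(y\wedge1)\,\Pi(dy)<\infty$, it maps $C_b^\infty[0,\infty)$ into itself and commutes with differentiation. Apply Dynkin's formula
\[
\E f(s+\tau_t)=f(s)+\int_0^t\E\,\mathcal Af(s+\tau_{t'})\,dt'
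\]
to $f=g$ and to $f=\mathcal Ag$, and then expand $\mathcal Ag$ at $0$. This gives
\[
\E g(s+\tau_t)=g(s)+t\mathcal Ag(s)+O(t^2)=s+t\,\mathcal Ag(0)+st\,\mathcal Ag'(0)+O(s^2t+t^2).
\]
Here we used $g(s)-s=O(t^2)$, which holds because $s$ and $t$ are constant multiples of positive powers of $h$. Multiplication by $v^2$ proves the expansion, with
\[
d_1=\mathcal Ag(0)=\int g\,d\Pi>0,\qquad d_2=a^2\mathcal Ag'(0)=a^2\int(g'-1)\,d\Pi<0 .\qedhere
\]
\end{proof}

\begin{lem}[Comparison]\label{lem:compare}
The difference $F(y):=\Pb(Y\le y)-\Pb(Y^\circ\le y)$ satisfies
\[
|F(y)|\lesssim h|y|^{1-\beta}\qquad\text{uniformly in }0<|y|\le1 .
\]
\end{lem}

\begin{proof}
Let $\nu^\wedge$ be the measure whose density is the minimum of the densities of $\nu$ and $\nu^\circ$. Let $\lambda$ be either $\nu-\nu^\wedge$ or $\nu^\circ-\nu^\wedge$. By \eqref{eq:spec}, $\lambda$ has density $O(|z|^{-\beta})$ on $[-1,1]$. Since $1<\beta<2$, it follows that
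\begin{equation}\label{eq:lambda}
\int|z|\,\lambda(dz)<\infty,\qquad \int\bigl(1\wedge|z/y|\bigr)\,\lambda(dz)\lesssim|y|^{1-\beta}.
\end{equation}
Put $\Xi:=B+\mathcal J(\nu^\wedge)$. For the two choices of $\lambda$, the independent sum $\Xi+\mathcal J(\lambda)$ has the law of $Y$ and of $Y^\circ$, respectively. It therefore suffices to compare this sum with $\Xi$.

The variable $\mathcal J:=\mathcal J(\nu^\wedge)$ has mean $O(h)$ and variance at most $h\sigma^2$, so $\E|\mathcal J|\lesssim\sqrt h$. Let $\phi$ be the density of $B$. Then $\Xi$ has density $p(x)=\E\phi(x-\mathcal J)$, and
\[
|x|\,p(x)\le\sup_z|z|\phi(z)+\E|\mathcal J|\,\sup_z\phi(z)\lesssim1 .
\]
It follows that
\[
|\Pb(\Xi+z\le y)-\Pb(\Xi\le y)|\lesssim1\wedge|z/y| .
\]
Indeed, this is trivial for $|z|>|y|/2$, and otherwise $p\lesssim1/|y|$ between $y-z$ and $y$.

The function $z\mapsto1\wedge|z/y|$ is subadditive, and $\mathcal J(\lambda)$ is an absolutely convergent sum of Poisson points. Conditioning on $\mathcal J(\lambda)$ therefore gives
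\[
|\Pb(\Xi+\mathcal J(\lambda)\le y)-\Pb(\Xi\le y)|\lesssim\E\bigl[1\wedge|\mathcal J(\lambda)/y|\bigr]\le h\int\bigl(1\wedge|z/y|\bigr)\,\lambda(dz).
\]
Now use \eqref{eq:lambda}.
\end{proof}

\begin{prop}[Truncation estimates]\label{prop:levy}
For $v\in\mathcal V$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $|\E H_v(Y)|\lesssim hu^{2-\beta}$ and $\E H_v(Y)^2=h\{a^2+d_1v^{2-\beta}+d_2hv^{-\beta}+O(\varrho)\}$;
\item $\E[\{H_v(Y)^k-B^k\}^2]\lesssim hu^{2k-\beta}$ for $k=1,2$;
\item $\Pb(|Y|>u/2)\lesssim hu^{-\beta}$ and $\Pb(||Y|-v|\le r)\lesssim h\varrho/u^2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) For $k=1,2$, integration by parts and Lemma~\ref{lem:compare} give
\[
\E H_v(Y)^k-\E H_v(Y^\circ)^k=\bigl[y^kF(y)\bigr]_{-v}^{v}-k\int_{-v}^vy^{k-1}F(y)\,dy=O(hv^{k+1-\beta}).
\]
For $k=1$, note that $\E H_v(Y^\circ)=0$ by symmetry. For $k=2$, apply Lemma~\ref{lem:stable}.

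(b) Let $\mathcal J:=\mathcal J(\nu)=Y-B$. A jump larger than $u$ in absolute value occurs with probability $O(hu^{-\beta})$. The sum of the other jumps has mean $O(h)$ and variance $O(hu^{2-\beta})$. Hence
\begin{equation}\label{eq:Jtrunc}
\E[\mathcal J^2\wedge u^2]\lesssim hu^{2-\beta}.
\end{equation}
We have $H_v(Y)=B+\mathcal J$ when $|B|,|\mathcal J|\le u/2$, and $|H_v(Y)|\lesssim u$ always. Therefore
\[
|H_v(Y)^k-B^k|\lesssim u^{k-1}(|\mathcal J|\wedge u)+|B|^k\one_{\{|B|>u/2\}} .
\]
Since $\omega<1/2$, the second moment of the Gaussian term is smaller than every power of $h$. So (b) follows from \eqref{eq:Jtrunc}.

(c) The first bound follows from $\Pb(|Y|>u/2)\le\Pb(|B|>u/4)+\Pb(|\mathcal J|>u/4)$ and \eqref{eq:Jtrunc}. By Lemma~\ref{lem:compare}, it also holds for $Y^\circ$. The density of $|Y^\circ|$ is nonincreasing, so on $[3u/4,\infty)$ it is at most $(4/u)\Pb(|Y^\circ|>u/2)\lesssim hu^{-1-\beta}$. Since $r\le u/4$, another use of Lemma~\ref{lem:compare} gives
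\[
\Pb(||Y|-v|\le r)\lesssim rhu^{-1-\beta}+hu^{1-\beta}=\frac h{u^2}\bigl(hu^{2-2\beta}+u^{3-\beta}\bigr)\le\frac{h\varrho}{u^2}.\qedhere
\]
\end{proof}

\subsection{One debiasing step}

Apart from its indicator, \eqref{eq:D} is the $\Delta^2$ process of \citet{Aitken}, which removes a geometric term exactly. The next lemma is a compact form of the calculation made by \citet{BFH} and \citet{Cheng}.

\begin{lem}\label{lem:aitken}
Fix $\zeta>1$, $\lambda\ne1$ and $\lambda'\in\R$. Let $v>0$, $x$ and $y$ be deterministic sequences with $|y|+\varepsilon=o(|x|)$. Suppose that random functions $F_n$ and random variables $C_n$ satisfy
\[
F_n(\zeta^kv)=C_n+x\lambda^k+y(\lambda')^k+O_p(\varepsilon),\qquad k=0,1,2 .
\]
Then
\[
(\mathcal D_\zeta F_n)(v)=C_n+\Bigl(\frac{\lambda-\lambda'}{\lambda-1}\Bigr)^2y+O_p\bigl(\varepsilon+y^2/|x|\bigr).
\]
\end{lem}

\begin{proof}
The denominator in \eqref{eq:D} is $x\{(\lambda-1)^2+o_p(1)\}$, and $h\le\varepsilon=o(|x|)$. So the indicator equals one with probability tending to one. In that case $(\mathcal D_\zeta F_n)(v)=\Psi(F_n(v),F_n(\zeta v),F_n(\zeta^2v))$, where
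\[
\Psi(z_0,z_1,z_2):=z_0-\frac{(z_1-z_0)^2}{z_2-2z_1+z_0}=\frac{z_0z_2-z_1^2}{z_2-2z_1+z_0}.
\]
Applying $z\mapsto C_n+xz$ to all three arguments transforms $\Psi$ in the same way. Also, $\Psi$ is Lipschitz near $(1,\lambda,\lambda^2)$. With $t:=y/x\to0$, we obtain
\begin{align*}
(\mathcal D_\zeta F_n)(v)&=C_n+x\,\Psi\bigl(1+t,\ \lambda+t\lambda',\ \lambda^2+t(\lambda')^2\bigr)+O_p(\varepsilon)\\
&=C_n+\frac{y(\lambda-\lambda')^2}{(\lambda-1)^2+t(\lambda'-1)^2}+O_p(\varepsilon).
\end{align*}
Setting $t=0$ in the last denominator changes the fraction by $O(y^2/|x|)$.
\end{proof}

\end{document}
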